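# Generic convergence in distribution of the multidimensional Kohonen algorithm on finite and singular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Kohonen algorithm with a constant learning rate without assuming that the stimuli have a density. The data may be any finite training set, or any bounded distribution satisfying a weak condition on near collisions, which admits data on manifolds and fractals. Fix such data, in any dimension. We prove that for Lebesgue almost every learning rate and strictly positive neighborhood function peaked at the winner, the weights converge in distribution from every initial state, at a uniform stretched exponential rate. There are finitely many ergodic invariant measures, and almost surely all initial states together produce only finitely many sequences of winners. The law of large numbers, the central limit theorem and the law of the iterated logarithm follow. For Gaussian neighborhoods on a square or hexagonal grid, the same conclusions hold for almost every learning rate, width and training set.

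**AMS subject classification.** Primary 60J05; Secondary 37H12, 68T05, 92B20.

**Key words and phrases.** Kohonen algorithm, finite training set, Markov process, piecewise contraction, Voronoi borders.

## 1 Introduction

Kohonen's self-organizing map [13] consists of neurons $I=\{1,\dots,N\}$, $N\ge2$, with weight vectors $X_i^t\in\mathbb R^d$. The stimuli $v^0,v^1,\dots$ are independent with law $P$. The winner $i_t^*$ is the neuron whose weight is nearest to $v^t$, the lowest index being taken in a tie. With a constant learning rate $\epsilon$ and a neighborhood function $f$, the update is
$$X_i^{t+1}=X_i^t+h_{i\,i_t^*}(v^t-X_i^t),\qquad h_{ik}=\epsilon f_{ik}.\tag{1}$$
The initial weights lie in an arbitrary closed ball $Q$ containing the support of $P$.

The basic question is whether this process settles into a stationary regime. For $d=1$ and nearest neighbors, Cottrell and Fort [3] and Bouton and Pagès [2] proved that it does when $P$ has an absolutely continuous part. Sadeghi [19] addressed higher dimensions, for absolutely continuous $P$ whose support has an interior. These works rest on Doeblin's condition, which comes from the density of the stimuli.

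In applications there is usually no density. The stimuli are drawn from a finite training set, and often the population itself lies on a manifold or has categorical coordinates. For finite data the chain has no irreducibility measure, because each state has only countably many descendants and ancestors. Moreover, two arbitrarily close states can assign a training point to different winners and then separate by a fixed amount. Cottrell, Fort and Pagès single out these Voronoi borders as the obstacle in the discrete case [4, Section 6.1]. Rynkiewicz [18] gives an example in which the empirical distortion is minimized exactly on them.

General theory does not remove the obstacle. The results on random contractions in [1, 17] need branch probabilities that depend continuously on the state, and piecewise affine contractions can even have positive entropy [14]. The convergence theorems of [7, 20, 21] concern decreasing learning rates and, for this algorithm, networks without neighbors.

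In this paper we prove convergence in distribution without a density, for almost all parameters. We assume that
$$0<h_{ik}<h_{kk}<1\qquad(i\ne k).\tag{2}$$
We also assume that $P$ has bounded support, is not a point mass, and satisfies
$$P^{\otimes2}\big(0<\|v-v'\|<\delta\big)\le C\delta^c\qquad(\delta>0)\tag{3}$$
for some $C,c>0$. Condition (3) holds for every finitely supported law. It holds whenever balls of radius $\delta$ have mass $O(\delta^c)$, for instance for bounded densities on compact submanifolds and for the Cantor measure. It also holds for finite mixtures of these examples.

The parameter $\theta$ ranges over one of two open sets $\Theta\subset\mathbb R^D$.

**Family A.** Fix a linear space of real $N\times N$ matrices containing the identity and the all-ones matrix. Then $\theta=h$ ranges over its elements satisfying (2). The main example is the space of all functions of the distance between neurons in a given network. Another is the span of the two matrices just named and one prescribed neighborhood function.

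**Family B.** Here $h_{ik}=\epsilon w^{A_{ik}}$ with $\epsilon,w\in(0,1)$, where the $A_{ik}$ are nonnegative integers vanishing exactly for $i=k$. Squared distances in a square or hexagonal grid, with $w=e^{-1/(2\sigma^2)}$, give the usual Gaussian neighborhood. The winner is chosen in the norm $\|y\|_G^2=\langle Gy,y\rangle$, with $G$ positive definite, and $\theta=(\epsilon,w,G)$. Varying $G$ amounts to changing the coordinates of the data linearly. In Family A we put $G=\mathrm{Id}$.

For each $P$ and almost every $\theta$, Theorem 1 gives convergence in distribution to a mixture of finitely many ergodic measures, and Theorem 2 describes the sample paths. Corollary 1 treats the Gaussian algorithm with the Euclidean winner on almost every training set. For finite data, the probability that the learned map preserves topology, about which Sadeghi asks, then has a limit under any definition that depends only on this map.

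**Methodology.** Two runs with the same winners approach each other geometrically, so we must bound the probability of coming exponentially close to a border. First, an embedding of fields shows that exact ties have frequency zero for generic $\theta$. Hence few sequences of winners are possible. Next we exclude bad parameters for each sequence, and improve the estimate by induction on scales. Neurons that win after a long pause require a second induction, on the set of active neurons.

Combining a count of itineraries with the exclusion of parameters is an idea from the theory of deterministic piecewise contractions [10, 16]. Small values of analytic families are used similarly for self-similar measures [12]. The induction on scales is modelled on [9], and the operator argument on the theory of learning models [17]. Lemma 4 is Sadeghi's observation [19].

## 2 Preliminaries

A sequence is called *rapid* if it is $O(\exp(-n^\beta))$ for some $\beta>0$. We write $|R|$ for Lebesgue measure, $\mathbb P$ for the law of the stimuli, and $W_1$ for the Wasserstein distance. The positive constants $C,c$ may change from line to line. We need three classical facts.

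**Lemma 1.** *Let $\Omega\subset\mathbb C^D$ be open and connected, and let $\Omega_0\subset\Omega$ and $J\subset\Omega\cap\mathbb R^D$ be compact. There are $C,c>0$ such that every holomorphic $q$ with $|q|\le1$ on $\Omega$ and $\max_{\Omega_0}|q|\ge e^{-z}$, $z\ge1$, satisfies*
$$\big|\{\theta\in J:|q(\theta)|\le e^{-l}\}\big|\le Ce^{-cl/z}\qquad(l>0).$$

**Proof.** Cover $J$ by finitely many small real balls. Apply the two-constants theorem, one variable at a time and along a chain of polydiscs. It gives in each ball a point where $|q|\ge e^{-Cz}$. On each real line through this point, Cartan's estimate [15, Lecture 11] bounds the length of the sublevel set within the ball by $Ce^{-cl/z}$. Integrate in polar coordinates. □

The next lemma is the Jacobs–de Leeuw–Glicksberg decomposition [6, Chapter 16].

**Lemma 2.** *Let $T$ be a linear contraction of a complex Banach space, with relatively compact orbits. The strong closure of $\{T^n:n\ge1\}$ contains a projection $\Pi$. Its kernel is $\{\varphi:\|T^n\varphi\|\to0\}$, and its range is the closed span of the eigenvectors with eigenvalues of modulus one.*

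Since $\Pi^m=\Pi$, each $\Pi\varphi$ is a limit of $T^n\varphi$ along some sequence $n\to\infty$.

Sections of a semialgebraic set form a Vapnik–Chervonenkis class. Dudley's entropy bound [5, Chapter 4] therefore gives the following.

**Lemma 3.** *Let $S\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic and let $\nu$ be a probability measure on $\mathbb R^b$. The sections $S_x$, $x\in\mathbb R^a$, are totally bounded for the pseudometric $\nu(S_x\triangle S_y)$.*

## 3 Basic properties of the Kohonen algorithm

Put $\mu_{ik}=1-h_{ik}$. It suffices to consider $\theta$ in a fixed compact cube $J\subset\Theta$. Choose $\lambda<1$ and a bounded connected open set $\Omega\subset\mathbb C^D$, containing $J$, on which all $|\mu_{ik}|\le\lambda$, as follows.

- In Family A, take all matrices in the complexified space with all $|\mu_{ik}|<\lambda$.
- In Family B, take a thin complex neighborhood of $[\epsilon_0,1]\times[w_0,1]\times\{G=G^T:\|G\|\le C\}$, with $\epsilon_0,w_0>0$ small and $C\ge1$ large.

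Given the stimuli, a state $x^0\in Q^N$ and a word $u=(k_0,\dots,k_{n-1})\in I^n$ define a *trajectory*
$$x_i^{t+1}=v^t+\mu_{ik_t}(x_i^t-v^t).$$
The *excess* of neuron $i$ at time $t$ is
$$\|x_i^t-v^t\|_G^2-\min_j\|x_j^t-v^t\|_G^2 .$$
A *tie* is a time at which two neurons have excess zero. The word is *consistent* if $k_{t+1}=k_t$ whenever $v^{t+1}=v^t$. The trajectory is a *$\delta$-orbit* if its word is consistent and each $k_t$ has excess at most $\delta$ at time $t$.

**Lemma 4.** *Every run of the algorithm is a $0$-orbit.*

**Proof.** When $k$ wins, its distance to the stimulus is multiplied by $\mu_{kk}$, and every other distance by a larger factor. If the distance of $k$ was positive, $k$ becomes the unique nearest neuron to that stimulus. If it was zero, the set of neurons located at the stimulus is unchanged. In both cases $k$ wins a repetition of the stimulus. □

Consider two trajectories with the same stimuli and the same first $t$ letters, at parameters $\theta,\theta'\in J$. By contraction, their excesses at time $t$ differ by at most
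$$K_0(\lambda^t+|\theta-\theta'|)\tag{4}$$
for a constant $K_0$. The term $\lambda^t$ is absent if they start from the same state. Put $K=2K_0+2$.

For $H\subset I$ we define two events.

- $B_n^H(\theta)$: there is a $\lambda^n$-orbit with word in $H^n$ for which two distinct neurons $i\in H$ and $j\in I$ have excess at most $K\lambda^n$ at time $n$.
- $W_z^H(\theta)$: for some $i\in H$, there is a $\lambda^z$-orbit with word in $(H\setminus\{i\})^z$ for which $i$ has excess at most $\lambda^z$ at time $z$.

The first is a near tie for some initial state. The second is the waking of an inactive neuron. Both are semialgebraic in $\theta$ and the stimuli. Our main task is to prove that
$$p_n^H(\theta):=\mathbb P\big(B_n^H(\theta)\big)$$
is rapid for almost every $\theta$. An event *shifted to $t$* is the same event for the stimuli $v^t,v^{t+1},\dots$.

### 3.1 Non-degeneracy of the borders

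For a word $u$ of length $n$, let $y(u)$ be the endpoint of its trajectory from $(v^0,\dots,v^0)$. Call $k_{n-s}$ the winner of *age* $s$, and put $\Delta_s=v^{n-s-1}-v^{n-s}$. Then
$$y_i(u)-v^n=\sum_{s=0}^{n-1}\Lambda_i(s)\Delta_s,\qquad \Lambda_i(s)=\mu_{ik_{n-1}}\cdots\mu_{ik_{n-s}},\quad\Lambda_i(0)=1.\tag{5}$$
Define
$$q_{u,i,j}(\theta)=\big\langle G(y_i-y_j),\,y_i+y_j-2v^n\big\rangle .$$
For real $\theta$ this is the difference of the excesses of $i$ and $j$. We extend the scalar product bilinearly to complex vectors. Then $q_{u,i,j}$ is a polynomial in $\theta$, bounded on $\Omega$ by a constant independent of $u$ and the stimuli.

**Lemma 5.** *There are a compact $\Omega_0\subset\Omega$ and, for integers $z\ge1$ and $n>4z$, events $\mathcal G_{n,z}$ of probability at least $1-Ce^{-cz}$, on which*
$$\max_{\Omega_0}|q_{u,i,j}|\ge e^{-Cz}$$
*for every consistent $u\in I^n$, every $i$ among the last $z$ letters of $u$, and every $j\ne i$. For fixed $z$ these events are shifts of each other.*

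**Proof.** Since $P$ has bounded support, there is $\kappa>0$ such that $P(|\langle e,v\rangle-b|\ge\kappa)\ge\kappa$ for all real $b$ and all unit vectors $e$ parallel to the affine hull of the support. Let $\mathcal G_{n,z}$ be the event that:

(a) each $\Delta_s$ with $s\le4z$ is zero or has norm at least $e^{-z}$;

(b) $\Delta_s\ne0$ for some $s<z$, and also for some $s\in[z,2z)$;

(c) the polynomial $\|\sum_s\Delta_s\mu^s\|^2$ in $\mu$ has a coefficient of modulus at least $\kappa e^{-z}$ in some degree between $2z$ and $4z$.

Conditions (a) and (b) fail with exponentially small probability, by (3) and because $P$ is not a point mass. Let $r<z$ be the least index with $\Delta_r\ne0$. Reveal the stimuli backwards in time. For $2z\le l\le3z$, the coefficient of degree $l+r$ equals $2\langle\Delta_r,v^{n-l-1}\rangle$ plus a function of $v^{n-l},\dots,v^n$. Its modulus is thus at least $\kappa\|\Delta_r\|$ with conditional probability at least $\kappa$. This proves the probability bound.

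By Cauchy's inequality, it remains to find a Taylor coefficient of $q$ of order $O(z)$ and size at least $e^{-Cz}$, on a disc of fixed radius inside a fixed compact subset of $\Omega$. Let $s_i$ be the least age at which $i$ wins, or $n$ if there is none, and define $s_j$ likewise. Put $a=\min(s_i,s_j)\le z$ and $b=\max(s_i,s_j)>a$.

*Family A.* Set all $\mu_{kk}=0$ and all other $\mu_{ik}=\mu$, with $|\mu|\le\lambda/2$. By (5),
$$q=\pm\big(\langle U_b,U_b\rangle-\langle U_a,U_a\rangle\big),\qquad U_l=\sum_{s<l}\Delta_s\mu^s .$$
The second term has degree less than $2a$. If $b>4z$, condition (c) supplies the required coefficient. If $b\le4z$, the winners of ages $a$ and $b$ differ. By consistency, $\Delta_s\ne0$ for some $s\in[a,b)$. For the largest such $s$, the coefficient of $\mu^{2s}$ has modulus $\|\Delta_s\|^2\ge e^{-2z}$.

*Family B.* Set $\epsilon=1$ and $w=1-\delta$. Then $\mu_{kk}=0$ and $\mu_{ik}=A_{ik}\delta+O(\delta^2)$. The winners of ages $1,\dots,r$ coincide, so at most one of $\Lambda_i(r),\Lambda_j(r)$ vanishes identically. Hence the lowest term of $y_i+y_j-2v^n$ is a positive integer times $\delta^r\Delta_r$.

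At the first $s\ge a$ with $\Delta_s\ne0$, exactly one of $\Lambda_i(s),\Lambda_j(s)$ vanishes identically. So there is a least $s$ with $\Delta_s\ne0$ and $\Lambda_i(s)\not\equiv\Lambda_j(s)$, and $s<2z$. Let $s'$ be the preceding index with $\Delta_{s'}\ne0$, or $0$ if there is none. One neuron $k$ wins at all ages in $(s',s]$, so
$$\Lambda_i(s)-\Lambda_j(s)=\Lambda_i(s')\big(\mu_{ik}^{s-s'}-\mu_{jk}^{s-s'}\big),\qquad A_{ik}\ne A_{jk}.$$
Thus the lowest term of $y_i-y_j$ is a nonzero integer times $\delta^s\Delta_s$. Choose a symmetric orthogonal $G$ taking the direction of $\Delta_s$ to that of $\Delta_r$. The coefficient of $\delta^{r+s}$ in $q$ then has modulus at least $e^{-2z}$. □

### 3.2 Counting the sequences of winners

**Lemma 6.** *For almost every $\theta\in J$, almost surely, the ties have density zero on every infinite $0$-orbit.*

**Proof.** Let $F$ be the countable field generated by the coordinates of all stimuli and, in Family A, the entries of the basis used for the parameter space. For fixed stimuli, the coordinates of almost every $\theta$ are algebraically independent over $F$. By Fubini's theorem we may assume this independence. We may also assume that, for every $z$, the times $n$ at which $\mathcal G_{n,z}$ fails have density at most $Ce^{-cz}$.

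Fix an infinite $0$-orbit with initial state $x^0$. At a tie $n$ between $k_n$ and another neuron $j$, write $q_n=q_{(k_0,\dots,k_{n-1}),k_n,j}$.

Let $\theta'\in\Omega$ also have algebraically independent coordinates over $F$. The isomorphism $F(\theta)\to F(\theta')$ extends to a field embedding $\iota:F(\theta,x^0)\to\mathbb C$. The update and the tie equations are polynomial over $F$. Hence $(\iota x^t)$ follows the same word and stimuli at the parameter $\theta'$, and satisfies the same tie equations.

This complex trajectory also forgets its initial state at rate $\lambda$. Therefore $q_n(\theta')\to0$ along the ties. Such points $\theta'$ are dense in $\Omega$ and the $q_n$ are uniformly bounded. By Montel's theorem, $q_n\to0$ uniformly on $\Omega_0$ along the ties.

Fix $z$. By Lemma 5, at all but finitely many ties either $\mathcal G_{n,z}$ fails or $k_n$ is absent from the preceding $z$ letters. Times of the second kind have upper density at most $N/z$. Let $z\to\infty$. □

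For a cube $R\subset J$, let $\mathcal T_n^H(R)$ be the random set of words in $H^n$ that belong to a $\lambda^n$-orbit for some $\theta\in R$. We regard these words as the leaves of the tree of their prefixes. If each path has at most $b$ branching vertices, there are at most $N^b$ leaves.

**Lemma 7.** *For almost every $\theta_0\in J$ and every $\eta>0$, all sufficiently small cubes $R\ni\theta_0$ satisfy $\mathbb P(\#\mathcal T_n^I(R)>e^{\eta n})\to0$.*

**Proof.** Fix $\gamma>0$. Call time $t$ *$L$-close* if a neuron other than $k_t$ has excess at most $1/L$. Let $E_L$ be the event that some $(1/L)$-orbit of length $L$, with parameter within $1/L$ of $\theta_0$, has at least $\gamma s$ such times among its first $s$ steps, for every $s\le L$.

These events decrease in $L$. On their intersection, compactness gives an infinite $0$-orbit at $\theta_0$ whose ties have lower density at least $\gamma$. By Lemma 6 we can fix $L$ with $\mathbb P(E_L)<\gamma$.

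Scan any $(1/L)$-orbit of length $n$ with parameter within $1/L$ of $\theta_0$. If $E_L$ shifted to the current time occurs, advance one step. Otherwise advance over a block of at most $L$ steps in which the proportion of $L$-close times is below $\gamma$. Stop when fewer than $L$ steps remain. The number of $L$-close times is therefore at most
$$\gamma n+L+\#\{t<n:E_L\text{ shifted to }t\text{ occurs}\}.$$
This bound does not depend on the orbit. By the ergodic theorem it is at most $3\gamma n$ with probability tending to one.

Take $R$ small and $t_0,n$ large. By (4), a branching at depth $t\ge t_0$ makes $t$ an $L$-close time for every orbit through that vertex. Hence $\#\mathcal T_n^I(R)\le N^{t_0+3\gamma n}$ with probability tending to one. Choose $3\gamma\log N<\eta$. □

### 3.3 Distance from the borders

Fix $H$ and an integer $M\ge1$, and put
$$\Theta'=\{\theta\in J:\mathbb P(W_z^H(\theta))\le M\exp(-z^{1/M})\text{ for all }z\ge1\}.$$
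In this subsection we omit the superscript $H$, and constants may depend on $M$.

**Lemma 8.** *There is $b>0$ such that, for all small $\eta>0$, all $n\ge\eta^{-2}$ and all cubes $R\subset J$,*
$$\int_{R\cap\Theta'}p_n\,d\theta\le|R|\Big(\mathbb P\big(\#\mathcal T_n(R)>e^{\eta n}\big)+\exp(-\eta^{-b})\Big)+e^{-\eta n}.$$

**Proof.** Let $z=\lfloor\kappa'/\eta\rfloor$, with a small constant $\kappa'$. Suppose that $B_n(\theta)$ occurs with word $u$ and neurons $i,j$. Then $|q_{u,i,j}(\theta)|\le C\lambda^n$ by (4).

If $i$ is absent from the last $z$ letters, then $W_z(\theta)$ shifted to $n-z$ occurs. For $\theta\in\Theta'$, this event and the failure of $\mathcal G_{n,z}$ have total probability at most $\exp(-\eta^{-b})$.

Now fix stimuli for which $\mathcal G_{n,z}$ holds and $\#\mathcal T_n(R)\le e^{\eta n}$. By Lemmas 1 and 5, the remaining triples $(u,i,j)$ account for a set of $\theta$ of measure at most $CN^2e^{\eta n}e^{-cn/z}$. This is at most $e^{-\eta n}$ when $\kappa'$ and $\eta$ are small. Fubini's theorem finishes the proof. □

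**Proposition 1.** *If $\mathbb P(W_z^H(\theta))$ is rapid for almost every $\theta\in J$, then so is $p_n^H(\theta)$.*

**Proof.** The sets $\Theta'$ exhaust $J$ up to a null set, so we fix one of them. By Lemma 7, finitely many dyadic subcubes with disjoint interiors and with the property stated there cover $J$ up to measure $\eta$. Apply Lemma 8 to each and let $\eta\to0$. This gives
$$\int_{\Theta'}p_n\,d\theta\to0.\tag{6}$$

We claim that for some $b'>0$, all small $\eta$ and all large $m$,
$$\int_{\Theta'\cap\{p_m\le\eta\}}p_n\,d\theta\le\exp(-\eta^{-b'})\qquad(n\ge m/\eta^2).\tag{7}$$
Partition $J$ into at most $e^{Cm}$ cubes of diameter at most $\lambda^{2m}$. Consider a cube $R$ containing a point $\theta_R$ with $p_m(\theta_R)\le\eta$.

Suppose two orbits with words in $\mathcal T_n(R)$ first choose different letters at time $t\ge m$. Take the state of one at time $t-m$, and run the next $m$ common letters at the parameter $\theta_R$. By (4) this is a $\lambda^m$-orbit, and both letters chosen at time $t$ have excess at most $K\lambda^m$ in it. Thus $B_m(\theta_R)$ shifted to $t-m$ occurs. If $Y$ counts these events for $m\le t<n$, then $\#\mathcal T_n(R)\le N^{m+Y}$.

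The events split into $m+1$ classes, each consisting of at most $n/(m+1)$ independent events. Hölder's inequality gives
$$\mathbb E\,e^{Y/(m+1)}\le e^{2\eta n/(m+1)},\qquad\text{so}\qquad\mathbb P(Y>3\eta n)\le e^{-1/(2\eta)}.$$
Outside this event, $\#\mathcal T_n(R)\le N^{4\eta n}$. Apply Lemma 8 with $4\eta\log N$ in place of $\eta$, and sum over the cubes. Since $m\le\eta^2n$, the last terms of that lemma add up to at most $e^{-\eta n}\le e^{-1/\eta}$. This proves (7).

Let $\eta_0$ be the reciprocal of a large integer, and put $\eta_{r+1}=\eta_r^2$ and $m_{r+1}=m_r/\eta_r^2$. Let $\Theta''$ consist of the $\theta\in\Theta'$ with $p_{m_r}(\theta)\le\eta_r$ for all $r\ge0$. By (7) and Markov's inequality,
$$|\Theta'\setminus\Theta''|\le\eta_0^{-1}\int_{\Theta'}p_{m_0}\,d\theta+\sum_r\eta_r^{-2}\exp(-\eta_r^{-b'}).$$
By (6), this is arbitrarily small if we choose first $\eta_0$ and then $m_0$.

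For $m_{r+1}\le n<m_{r+2}$ we have $n\le m_0\eta_r^{-8}$. Hence (7) gives
$$\int_{\Theta''}p_n\,d\theta\le\exp\big(-(n/m_0)^{b'/8}\big).$$
It follows that $\sum_np_n\exp(n^{b'/9})<\infty$ almost everywhere on $\Theta''$. □

### 3.4 The killed process

Fix $\theta$ and $H$. Kill the algorithm at the first step $T_H$ whose winner is outside $H$. Its transition operator is
$$\mathcal P_H\varphi(x)=\mathbb E_x[\varphi(X^1);\,i_0^*\in H].$$
Run it from $x$ and $y$ with the same stimuli, recording a common symbol for each killed run in place of its winner. Let $\tau(x,y)$ be the first time at which the two records differ. By Lemma 4 and (4),
$$\mathbb P(\tau(x,y)=n)\le p_n^H.\tag{8}$$
Define a metric on $Q^N$ by
$$\rho(x,y)=\max_i\|x_i-y_i\|+\mathbb P(\tau(x,y)<\infty).$$
Let $\mathcal C$ be the space of bounded, uniformly $\rho$-continuous complex functions, with the supremum norm.

**Proposition 2.** *Suppose $p_n^H$ is rapid. Then Lemma 2 applies to $\mathcal P_H$ on $\mathcal C$, and $\Pi$ has finite rank. The sequence $\|\mathcal P_H^n(\varphi-\Pi\varphi)\|$ is rapid, uniformly over $\varphi$ with norm and $\rho$-Lipschitz constant at most one. In particular, $\sup_x\mathbb P_x(n\le T_H<\infty)$ is rapid.*

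**Proof.** Lemma 3, applied to the first $m$ winners, and (8) show that $(Q^N,\rho)$ is totally bounded. For $\varphi$ as in the statement, the Markov property gives
$$|\mathcal P_H^n\varphi(x)-\mathcal P_H^n\varphi(y)|\le2\|\varphi\|\,\mathbb P(\tau<n)+\lambda^n\rho(x,y)+\mathbb P(n\le\tau<\infty).$$
Lipschitz functions are dense in $\mathcal C$, so all orbits are relatively compact by the Arzelà–Ascoli theorem. Passing to the limit and using density, we obtain
$$|\Pi\varphi(x)-\Pi\varphi(y)|\le2\|\varphi\|\,\mathbb P(\tau(x,y)<\infty)\qquad(\varphi\in\mathcal C).\tag{9}$$
The unit ball of the range of $\Pi$ is therefore compact, and the rank is finite.

Choose $\beta\in(0,1)$ such that $b_n=\exp(-n^\beta)$ satisfies $\sum_sp_s^H/b_{s+1}<\infty$. Put
$$\psi_n=\mathcal P_H^n(\varphi-\Pi\varphi),\qquad M_n=\max\Big(1,\max_{s\le n}\|\psi_s\|/b_s\Big).$$
By (9), $\psi_0$ has Lipschitz constant at most $3$. Use the Markov property at time $\tau+1$, together with $b_{s+t}\ge b_sb_t$. Writing $\rho=\rho(x,y)$, we get
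$$
\begin{aligned}
|\psi_n(x)-\psi_n(y)|&\le2\sum_{s<n}\mathbb P(\tau=s)\|\psi_{n-s-1}\|+3\lambda^n\rho+3\,\mathbb P(n\le\tau<\infty)\\
&\le CM_nb_n\Big(\rho+\sum_{s\ge0}\frac{\min(\rho,p_s^H)}{b_{s+1}}\Big).
\end{aligned}
$$
The last bracket tends to zero with $\rho$. So all the functions $\psi_n/(M_nb_n)$ lie in one compact subset of $\ker\Pi$, independent of $\varphi$.

Choose $L$ such that $\|\mathcal P_H^L\psi\|\le1/2$ on this set. For all $n$ beyond a fixed $n_0$,
$$\|\psi_{n+L}\|\le\tfrac12M_nb_n\le M_nb_{n+L}.$$
Hence $M_n\le M_{n_0+L}\le2/b_{n_0+L}$ for all $n$, which proves the rate.

Finally, $\mathcal P_H^n1(x)=\mathbb P_x(T_H\ge n)$ decreases to the invariant function $\mathbb P_x(T_H=\infty)$, which must equal $\Pi1(x)$. Taking $\varphi=1$ gives the last assertion. □

**Proposition 3.** *For almost every $\theta\in J$, the sequence $p_n^H(\theta)$ is rapid for every $H\subset I$.*

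**Proof.** We use induction on $\#H$. By Proposition 1 it is enough to show that $\mathbb P(W_z^H)$ is rapid. If $\#H\le1$, this event is empty for $z\ge1$.

Otherwise, fix the waking neuron $i$ and put $H'=H\setminus\{i\}$. Let $\ell=\lceil z^\gamma\rceil$, with $\gamma>0$ small. For each of the $N^\ell$ words $u$ of length $\ell$, start the true algorithm from $y(u)$ at time $\ell$. These starting states depend only on $v^0,\dots,v^{\ell-1}$.

Suppose an orbit realizes $W_z^H$ for this $i$, and none of the events $B_t^{H'}$, $\ell\le t\le z$, occurs. Let $u$ be its prefix of length $\ell$. By (4), the run from $y(u)$ has the same winners as this orbit at times $\ell,\dots,z-1$, since a first difference would produce one of those events. At time $z$ its winner is outside $H'$, since otherwise this winner and $i$ would produce $B_z^{H'}$.

The probability in question is therefore at most
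$$\sum_{t\ge\ell}p_t^{H'}+N^\ell\sup_x\mathbb P_x(T_{H'}=z-\ell).$$
By the induction hypothesis and Proposition 2, this is rapid in $z$ when $\gamma$ is small enough. □

### 3.5 Invariant measures and aperiodicity

From now on $H=I$, $\mathcal P=\mathcal P_I$, and $p_n=p_n^I$ is rapid. Put $\bar p_m=\sum_{n\ge m}p_n$. In the absence of ties, the first $m$ winners are locally constant in the initial state. So (8) gives, for Euclidean convergence,
$$\limsup_{y\to x}\mathbb P(\tau(x,y)<\infty)\le\mathbb P_x(\text{a tie before time }m)+\bar p_m.\tag{10}$$

**Lemma 9.** *Let $\pi$ be a weak limit point of the Cesàro averages of the laws of $X^t$. Then $\pi$ is invariant, ties have $\pi\otimes P$-measure zero, and every $\varphi\in\mathcal C$ is continuous in the Euclidean topology at $\pi$-almost every point.*

**Proof.** The set of $(x,v)$ for which two neurons have excess less than $\lambda^n$ is open. It contains $(X^t,v^t)$ with probability at most $p_n$ for every $t\ge n$. Its $\pi\otimes P$-measure is therefore at most $p_n$, so ties are null. Consequently $\mathcal Pg$ is continuous $\pi$-almost everywhere for each continuous $g$, and the usual averaging argument proves invariance. Almost every initial state then almost surely never meets a tie, and (10) gives the last assertion. □

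**Lemma 10.** *For almost every $\theta$, the only eigenvalue of $\mathcal P$ on $\mathcal C$ with modulus one is $1$.*

**Proof.** Let $\mathcal P\varphi=\zeta\varphi$ with $|\zeta|=\|\varphi\|=1$. Since $\mathcal P^n|\varphi|\ge|\varphi|$, Lemma 9 provides an invariant $\pi$ with $\pi(|\varphi|)>0$. Expanding the square shows that $\mathbb E_\pi|\varphi(X^1)-\zeta\varphi(X^0)|^2=0$.

Call $x$ *good* if $\varphi(X^n)=\zeta^n\varphi(x)$ for all $n$, $\mathbb P_x$-almost surely. There is a good $x^0$ with $\varphi(x^0)\ne0$, and the successors of a good state are almost surely good.

Let $S_a$ be the update with stimulus $a\in Q$. By Lemma 4,
$$(S_a^rx)_i=a+\mu_{ik}^r(x_i-a)$$
with $k$ independent of $r$. Fix the next $m$ stimuli and a word of possible winners. Each difference of squared distances is then a sum of boundedly many real exponentials in $r$. Such a sum vanishes identically or has boundedly many zeros. Hence the first $m$ winners from $S_a^rx$ change at most $C_m$ times as $r$ varies. For every $x$ and $L$, there is therefore an $r<L$ with
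$$\mathbb P\big(\tau(S_a^rx,S_a^{r+1}x)<\infty\big)\le C_m/L+\bar p_m.\tag{11}$$
If $a$ is an atom of $P$, then $\varphi(S_a^rx^0)=\zeta^r\varphi(x^0)$, and (9) and (11) force $\zeta=1$.

Suppose $P$ has no atoms. By (3) and Fubini's theorem, some $a$ in its support satisfies $\int\|v-a\|^{-c}P(dv)<\infty$ for a $c>0$. Then $P'=(P+\delta_a)/2$ satisfies (3). We may assume that $\theta$ satisfies Proposition 3 for $P'$ as well.

Replacing $x^0$ by a successor, we may assume that none of its weights equals $a$. Under $P'$, almost surely no trajectory from $x^0$ ever has a weight at $a$, and only $a$ is repeated. By the proof of Lemma 4, every such trajectory whose letters have excess zero is then a $0$-orbit.

Fix $m$, $L$ and $\eta\in(0,1)$. Apply Proposition 3 for $P'$, and condition on the first $n$ stimuli with $n$ large. We obtain a sequence $V\in(\operatorname{supp}P)^n$, outside the null sets above, with this property: given $V$, the $P'$-probability that some $0$-orbit has a tie at a time $\ge n$ is less than $\eta2^{-L-m}$.

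Approximate $V$ by $P$-typical sequences, and pass to a subsequence along which the winners from $x^0$ are constant. The limit is a $0$-orbit for $V$. Its endpoint $x^*$ is a limit of good states at which $\varphi=\zeta^n\varphi(x^0)$.

Under $P'$, drawing $r\le L$ copies of $a$ and then $m$ stimuli from $P$ has probability at least $2^{-L-m}$. This has two consequences. First, the $r$ copies of $a$ meet no tie from $x^*$, so $S_a^rx^*$ is a limit of good states at which $\varphi=\zeta^{n+r}\varphi(x^0)$. Second, the $P$-probability of a tie before time $m$ from $S_a^rx^*$ is at most $\eta$. By (9) and (10),
$$|\varphi(S_a^rx^*)-\zeta^{n+r}\varphi(x^0)|\le2\eta+2\bar p_m .$$
Together with (11), this gives
$$|1-\zeta|\,|\varphi(x^0)|\le2C_m/L+4\eta+6\bar p_m.$$
Let $L\to\infty$, $\eta\to0$, and then $m\to\infty$. □

## 4 Main results

In both theorems, $P$ has bounded support, is not a point mass, and satisfies (3). The parameter belongs to Family A or Family B, outside a Lebesgue null set that depends on $P$. We write $P^t(x,\cdot)$ for the law of $X^t$ given $X^0=x$.

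**Theorem 1.** *(i) The algorithm has finitely many ergodic invariant probability measures $\pi_1,\dots,\pi_r$. Under each of them, ties have probability zero.*

*(ii) There are $C,\beta>0$ and probability vectors $(c_l(x))_{l\le r}$ such that*
$$W_1\Big(P^t(x,\cdot),\ \sum_lc_l(x)\pi_l\Big)\le C\exp(-t^\beta)\qquad(x\in Q^N,\ t\ge0).$$

*(iii) If $P$ has finite support, the law of the learned map, which sends each training point to its winner, converges in total variation at the same rate.*

**Proof.** Propositions 2 and 3 and Lemma 10 show that $\mathcal P^t\varphi\to\Pi\varphi$ in $\mathcal C$, at the stated rate for $\rho$-Lipschitz functions. Euclidean Lipschitz functions are $\rho$-Lipschitz. Hence $P^t(x,\cdot)$ converges in $W_1$ at this rate to a law $\pi^x$. By Lemma 9, this law is invariant and gives probability zero to ties, and $\Pi\varphi(x)=\pi^x(\varphi)$ for all $\varphi\in\mathcal C$.

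Every invariant probability $\pi$ satisfies $\pi(\varphi)=\pi(\Pi\varphi)$. Since $\Pi$ has finite rank, these measures span a finite-dimensional space. Distinct ergodic measures are mutually singular, hence linearly independent. The ergodic decomposition now gives (i) and (ii).

For (iii), if $x$ and $y$ induce different maps, then $\rho(x,y)$ is at least the smallest mass of a training point. The indicator of each map is therefore $\rho$-Lipschitz. □

**Theorem 2.** *(i) Almost surely, only finitely many infinite sequences of winners arise as the initial state ranges over $Q^N$. Thus all runs approach finitely many trajectories geometrically.*

*(ii) For each initial state $x$ there is a random index $L$, with $\mathbb P_x(L=l)=c_l(x)$, such that for every continuous $g$,*
$$\frac1t\sum_{s<t}g(X^s)\to\pi_L(g)\quad\text{almost surely}.$$

*(iii) For real Lipschitz $g$, put $Z_t=\sum_{s<t}\big(g(X^s)-\pi_L(g)\big)$. There are constants $\gamma_l\ge0$ such that the law of $Z_t/\sqrt t$ converges to $\sum_lc_l(x)\mathcal N(0,\gamma_l^2)$, and*
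$$\limsup_{t\to\infty}\frac{\pm Z_t}{\sqrt{2t\log\log t}}=\gamma_L\quad\text{almost surely}.$$

**Proof.** By the Borel–Cantelli lemma, only finitely many of the events $B_n^I$ occur. After the last one, the tree of winners cannot branch. This proves (i).

By linear independence of the $\pi_l$, each $c_l$ is in the range of $\Pi$. So $c_l(X^t)$ is a bounded martingale. By extremality, $c_l$ equals $1$ almost everywhere for $\pi_l$, and $0$ almost everywhere for the other ergodic measures. Hence $\mathbb E_x[c_l(1-c_l)(X^t)]\to0$. The martingale limits are therefore indicators $1_{\{L=l\}}$, and this defines $L$.

For real $\rho$-Lipschitz $g$, the martingale $\Pi g(X^t)$ converges to $\pi_L(g)$, and
$$\mathbb E_x|\Pi g(X^t)-\pi_L(g)|^2=(\Pi-\mathcal P^t)\big((\Pi g)^2\big)(x)$$
is rapid. The series $\hat g=\sum_{n\ge0}\mathcal P^n(g-\Pi g)$ converges in $\mathcal C$. Consequently
$$Z_t=\sum_{s<t}\big(\hat g(X^{s+1})-\mathcal P\hat g(X^s)\big)+O(1)\quad\text{almost surely}.$$
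The sum is a martingale with bounded increments. This proves (ii) for such $g$, and by density for all $g\in\mathcal C$.

Apply this law of large numbers to $\mathcal P\hat g^2-(\mathcal P\hat g)^2$. The predictable quadratic variation, divided by $t$, converges to $\gamma_L^2$, where
$$\gamma_l^2=\pi_l\big(\mathcal P\hat g^2-(\mathcal P\hat g)^2\big).$$
Now (iii) follows from the martingale central limit theorem with random limiting variance [11, Corollary 3.1], and from the law of the iterated logarithm for martingales with bounded increments [8]. □

**Corollary 1.** *Consider the algorithm with the Euclidean winner and a Gaussian neighborhood of width $\sigma$, on a finite square or hexagonal grid. Let the stimuli be drawn uniformly from $a_1,\dots,a_M\in\mathbb R^d$, where $M\ge2$. Then the conclusions of Theorems 1 and 2 hold for Lebesgue almost every $(\epsilon,\sigma,a_1,\dots,a_M)$ with $0<\epsilon<1$ and $\sigma>0$.*

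**Proof.** For finite data, the conclusions were derived from the rapid decay of $p_n^I$, which is a Borel condition on the parameters and the data. The algorithm with $G=B^TB$ on the points $a_m$ is linearly conjugate to the Euclidean algorithm on the points $Ba_m$. Thus, for any distinct $a_1,\dots,a_M$, the condition holds at $(\epsilon,\sigma,Ba_1,\dots,Ba_M)$ for almost every $(\epsilon,\sigma,B)$. By Fubini's theorem, there is an invertible $B$ for which it holds for almost every $(\epsilon,\sigma,a_1,\dots,a_M)$. Multiplication by $B$ preserves null sets. □

In particular, for almost every $(\epsilon,\sigma)$ the conclusions hold almost surely for a training set sampled from any density.

## 5 Conclusion

1- For almost every parameter in the two families, the Kohonen algorithm converges in distribution without a density of the stimuli. This includes repeated sampling from a finite training set, in every dimension and for every size of the network.

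2- For these parameters the Voronoi borders cause only finitely many branchings of the runs, although the transition probabilities are discontinuous there. This property takes the place of Doeblin's condition.

3- The limit may depend on the initial state. For example, two neurons on a line never exchange their order. The proof gives no effective bound on the number of ergodic measures, or on the constants in Theorem 1.

4- We have not identified the exceptional parameters, and we do not know whether any exist under (2). It also remains open whether the rate is always geometric. Neighborhood functions with zero entries are not covered, although they are limits of functions that are.

## References

[1] Barnsley, M.F., Demko, S.G., Elton, J.H., & Geronimo, J.S. (1988). Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré*, **24**, 367–394.

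[2] Bouton, C., & Pagès, G. (1994). Convergence in distribution of the one-dimensional Kohonen algorithms when the stimuli are not uniform. *Adv. Appl. Prob.*, **26**, 80–103.

[3] Cottrell, M., & Fort, J.C. (1987). Étude d'un processus d'auto-organisation. *Ann. Inst. H. Poincaré*, **23**, 1–20.

[4] Cottrell, M., Fort, J.C., & Pagès, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing*, **21**, 119–138.

[5] Dudley, R.M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

[6] Eisner, T., Farkas, B., Haase, M., & Nagel, R. (2015). *Operator Theoretic Aspects of Ergodic Theory*. Springer.

[7] Fort, G., Moulines, E., Schreck, A., & Vihola, M. (2014). Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

[8] Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

[9] Fröhlich, J., & Spencer, T. (1983). Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Comm. Math. Phys.*, **88**, 151–184.

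[10] Gaivão, J.P., & Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. Preprint.

[11] Hall, P., & Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[12] Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, **180**, 773–822.

[13] Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, **43**, 59–69.

[14] Kruglikov, B., & Rypdal, M. (2006). A piece-wise affine contracting map with positive entropy. *Discrete Contin. Dyn. Syst.*, **16**, 393–394.

[15] Levin, B.Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

[16] Nogueira, A., Pires, B., & Rosales, R.A. (2018). Topological dynamics of piecewise λ-affine maps. *Ergodic Theory Dynam. Systems*, **38**, 1876–1893.

[17] Norman, M.F. (1972). *Markov Processes and Learning Models*. Academic Press.

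[18] Rynkiewicz, J. (2006). Self-organizing map algorithm and distortion measure. *Neural Networks*, **19**, 830–837.

[19] Sadeghi, A.A. (2001). Convergence in distribution of the multi-dimensional Kohonen algorithm. *J. Appl. Prob.*, **38**, 136–151.

[20] So, G., Mahajan, G., & Dasgupta, S. (2022). Convergence of online k-means. arXiv:2202.10640.

[21] Tang, C., & Monteleoni, C. (2016). Convergence rate of stochastic k-means. arXiv:1610.04900.
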